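# Sharpness of lower bounds for the minimum eigenvalue of $M$-matrices based on the diagonal and the column sums of the inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bounds of Zhao and Sang for the minimum eigenvalue of an $M$-matrix use two kinds of data: the diagonal entries of the inverse, and upper estimates $s_i$ for the ratios of its off-diagonal column sums to those entries. We determine the best bound valid for all $M$-matrices with such data when every $s_i\ge1$, when every $s_i\le 1$, and in some mixed cases. It is a Brauer-type formula in which pairs of indices are replaced by pairs of disjoint sets. For $s_i\geq 1$ it is NP-hard to evaluate, but an explicit bound comes within a factor $33/32$ of it. For arbitrary positive data, the explicit bound is within a factor $2$ of the best one. For irreducible strictly diagonally dominant matrices of order $n$, these data can improve Zhao and Sang's bound $\Gamma_t$ by a factor of at most $n/2$, and this constant is sharp.

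**MSC:** 15A18; 15A42; 15B48

**Keywords:** $M$-matrix; inverse $M$-matrix; minimum eigenvalue; optimal bound; ultrametric matrix

## 1 Introduction

Let $n\ge2$ and $N=\{1,\dots,n\}$. Inequalities between vectors or matrices are entrywise. We write $e_i$ for the unit vectors, $e$ for their sum and $\rho$ for the spectral radius. For a vector $v$ and $S\subseteq N$, put $v_S=\sum_{i\in S}v_i$. Also put $a_+=\max\{a,0\}$.

The set $M_n$ of nonsingular $M$-matrices consists of the real $n\times n$ matrices $A=[a_{ij}]$ with nonpositive off-diagonal entries and $A^{-1}=[\alpha_{ij}]\ge0$. The minimum eigenvalue of such a matrix is $\tau(A)=1/\rho(A^{-1})$. Let $\alpha=(\alpha_{11},\dots,\alpha_{nn})$, and let $J_A$ be the Jacobi iteration matrix of $A$. Diagonal dominance always refers to rows.

For positive vectors $b,s\in\mathbb R^n$, denote
$$y_i=\frac1{1+s_i},\qquad c_i=(1+s_i)b_i,\qquad \Omega(b,s)=\frac1{\max_i c_i},$$
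$$\Gamma(b,s)=\frac{2}{\max\limits_{i\ne j}\big\{b_i+b_j+[(b_i-b_j)^2+4b_ib_js_is_j]^{1/2}\big\}}.\tag{1}$$

Many known lower bounds for $\tau(A)$ have one of these two forms. In 1996, Shivakumar *et al.* [2] showed, for weakly chained diagonally dominant $A\in M_n$, that
$$\tau(A)\ge 1\Big/\max_i\sum_j\alpha_{ij}.\tag{2}$$

In 2010, Tian and Huang [3] proved $\tau(A)\ge\Omega(\alpha,s)$ with $s=(n-1)\rho(J_A)e$. In 2013, Li *et al.* [4] replaced $\Omega$ by $\Gamma$ in this result. Related estimates appear in [5].

In 2017, Zhao and Sang [6] used a recursion on the entries of a strictly diagonally dominant $A\in M_n$. It yields numbers $p^{(t)}_{ki}$ $(k\neq i)$ and $\phi_i^{(t)}$, nonincreasing in $t=1,2,\dots$, such that
$$\frac{\alpha_{ki}}{\alpha_{ii}}\le p_{ki}^{(t)}\le\max_{j\ne i}\frac{|a_{ji}|}{a_{jj}-\sum_{l\ne j,i}|a_{jl}|}<1,\qquad \alpha_{ii}\le\phi_i^{(t)}\tag{3}$$
(see [6, Lemma 3]). With $s_i^{(t)}=\sum_{k\ne i}p_{ki}^{(t)}$, they obtained
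$$\tau(A)\ge\Gamma_t=\Gamma(\alpha,s^{(t)})\ge\Omega_t=\Omega(\alpha,s^{(t)}).\tag{4}$$
Their variants that avoid $\alpha$ are at most $\Gamma(\phi^{(t)},s^{(t)})$. A general $A\in M_n$ is first made strictly diagonally dominant by a diagonal similarity.

The proof of (4) applies Brauer's theorem to $A^{-1}$. It uses only inequalities of the form
$$\alpha_{ii}\le b_i,\qquad\sum_{k\ne i}\alpha_{ki}\le s_i\alpha_{ii},\qquad i\in N.\tag{5}$$
The best bound that can be deduced from these is
$$\Theta(b,s)=\inf\{\tau(A):A\in M_n\text{ satisfies (5)}\}.$$
The expression in braces in (1) increases with $b_i$ and $b_j$, so the argument of [6] gives $\Omega\le\Gamma\le\Theta$.

For general matrices, Brauer's region cannot be reduced using only the diagonal and the deleted line sums [7]. The bounds of Duan and Zhou [8] and of Cheng and Weng [9] for nonnegative matrices exploit more of the line sums, but they need further information on the off-diagonal entries. We show that for inverses of $M$-matrices the data (5) alone can give much more than (1).

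Call a nonempty set $S\subseteq N$ *light* if $y_S<1$, and put $\sigma(S)=1/y_S-1$. Every singleton is light, and $\sigma(\{i\})=s_i$. For disjoint light sets $S,T$, let
$$\lambda(S,T)=\frac12\Big\{b_S+b_T+\big[(b_S-b_T)^2+4b_Sb_T\min\{1,\sigma(S)\sigma(T)\}\big]^{1/2}\Big\},$$
and let $\Lambda(b,s)$ be the largest of these numbers.

We construct matrices showing that $\Theta\le1/\Lambda$ for all positive data (Theorem 1). We then prove equality under a condition that holds if all $s_i\ge1$ or all $s_i\le1$ (Theorem 2). Theorems 3–5 give an explicit bound close to $\Theta$, the comparison with (4), and the NP-hardness. Two tools come from earlier work: Friedland's convexity theorem [10] and the theorem of Martínez, Michon and San Martín on ultrametric matrices [11]. The main new step is Lemma 5.

## 2 Some lemmas

The first four lemmas are known.

**Lemma 1** [1]. *A matrix with nonpositive off-diagonal entries belongs to $M_n$ if and only if it maps some positive vector to a positive vector. Let $B\in M_n$, and let $X\ge0$ be diagonal. Then $B+X$ and the principal submatrices of $B$ are nonsingular $M$-matrices. Moreover, $B-X\in M_n$ if and only if $\rho(B^{-1}X)<1$.*

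Let $\mathcal H_n$ be the set of matrices $H=[h_{ij}]$ with unit diagonal and $H^{-1}\in M_n$. For a nonnegative matrix $H$ and a vector $x\ge0$, put
$$\Phi(x)=\Phi_H(x)=\rho(H\operatorname{diag}x)=\rho((\operatorname{diag}x)H).$$
This function is continuous, nondecreasing and positively homogeneous. If $H\in\mathcal H_n$, then $\Phi(e_i)=1$.

Suppose that $A\in M_n$ satisfies (5), and put $h_{ik}=\alpha_{ki}/\alpha_{ii}$. Then $H\in\mathcal H_n$, and the row sums of $(\operatorname{diag}y)H$ are at most $1$. Hence
$$\Phi(y)\le1,\qquad 1/\tau(A)=\Phi(\alpha)\le\Phi(b).\tag{6}$$

**Lemma 2** (see [12]). *If $H\in\mathcal H_n$, then $h_{ip}h_{pk}\le h_{ik}$ for all $i,p,k\in N$.*

Indeed, $[h_{ik}-h_{ip}h_{pk}]_{i,k\ne p}$ is the inverse of a principal submatrix of $H^{-1}$.

**Lemma 3** [10]. *If $H\in\mathcal H_n$, then $\Phi_H$ is convex, and hence subadditive.*

*Proof.* By homogeneity, it suffices to show that $\{x\geq 0:\Phi(x)<1\}$ is convex. Let $B=H^{-1}$, and suppose that $(B-X)u>0$ and $(B-X')v>0$, with $u,v>0$ and $X,X'$ diagonal. For $0\le t\le 1$, put $z_i=u_i^tv_i^{1-t}$. Since $z_k/z_i\le t\,u_k/u_i+(1-t)v_k/v_i$, we get $(B-tX-(1-t)X')z>0$. Now use Lemma 1. ∎

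**Lemma 4** [11]. *Let $H\ge0$ be symmetric. If $h_{ij}\ge\min\{h_{ik},h_{kj}\}$ for all $i,j,k$, and $h_{ii}>h_{ik}$ for all $k\ne i$, then $H$ is nonsingular and $H^{-1}\in M_n$.*

For $0<x_i\le y_i<1$, define
$$F_i(w)=\frac{x_i(1-y_i)\,w}{y_i(1-x_i)-(y_i-x_i)w},\qquad0\le w\le y_i.$$
The function $F_i$ is increasing and convex, and it is the identity if $x_i=y_i$. Direct calculation gives
$$F_i(0)=0,\quad F_i(y_i)=x_i,\quad F_i'(y_i)=\frac{x_i(1-x_i)}{y_i(1-y_i)},\quad\frac{F_i(w)}{1-F_i(w)}=\frac{x_i(1-y_i)}{y_i(1-x_i)}\cdot\frac w{1-w}.\tag{7}$$

**Lemma 5.** *Let $H\in\mathcal H_n$ and $p\in N$. Let $x,y$ be positive vectors with $x_i\le y_i<1$ for all $i\ne p$. If $\Phi(y)\le1<\Phi(x)$, then there are $w_i\in[0,y_i]$, $i\ne p$, such that*
$$y_p+\sum_{i\ne p}w_i\le1<x_p+\sum_{i\ne p}F_i(w_i).\tag{8}$$

*Proof.* (a) We first assume $\Phi(y)<1$ and prove (8) with $\le$ in place of $<$.

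Put $B=H^{-1}$, $X=\operatorname{diag}x$ and $Y=\operatorname{diag}y$. Let $Z$ be $X$ with $x_p$ replaced by $y_p$. Then $Z\le Y$, so $B-Y$ and $B-Z$ belong to $M_n$. Rescaling the $p$th columns of their inverses gives vectors $u,v\ge0$ with
$$u_p=v_p=1,\qquad(B-Y)u=\delta e_p,\qquad(B-Z)v=\varepsilon e_p,\qquad\delta,\varepsilon>0.$$

Since $\Phi(x)>\Phi(y)$, we have $x_p>y_p$. Since $B-X\notin M_n$, Lemma 1 gives
$$1\le\rho\big((B-Z)^{-1}(X-Z)\big)=(x_p-y_p)/\varepsilon .$$
Outside row $p$, the vector $(B-Y)(u-v)$ agrees with $(Y-Z)v\ge0$. Also $(u-v)_p=0$. Inverting a principal submatrix of $B-Y$ therefore gives $v\le u$.

Multiplying the equations for $u$ and $v$ by $H$, we obtain
$$u_i=(y_p+\delta)h_{ip}+\sum_{k\ne p}h_{ik}y_ku_k,\qquad v_i=(y_p+\varepsilon)h_{ip}+\sum_{k\ne p}h_{ik}x_kv_k.\tag{9}$$
For $k\neq p$, put $w_k=h_{pk}y_ku_k$ and $w_k'=h_{pk}x_kv_k$. The case $i=p$ of (9), with $\varepsilon\le x_p-y_p$, gives
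$$y_p+\sum_{k\ne p}w_k\le1\le x_p+\sum_{k\ne p}w_k'.$$
By (9) and Lemma 2, $h_{pi}u_i\le u_p=1$. Thus $w_i\le y_i$.

It remains to prove $w_i'\le F_i(w_i)$ for $i\ne p$. Let $g_{ik}=h_{ik}-h_{ip}h_{pk}\ge0$. In (9), subtract $h_{ip}$ times row $p$ from row $i$:
$$u_i=h_{ip}+\sum_{k\ne p}g_{ik}y_ku_k,\qquad v_i=h_{ip}+\sum_{k\ne p}g_{ik}x_kv_k.$$
Write $g=g_{ii}=1-h_{ip}h_{pi}\in[0,1]$. Since $x_kv_k\le y_ku_k$ for $k\neq p$, these equations imply
$$(1-gx_i)v_i\le(1-gy_i)u_i,\qquad h_{ip}\le(1-gy_i)u_i.$$
Multiplying the second inequality by $h_{pi}y_i$ gives $(1-g)y_i\le(1-gy_i)w_i$, that is,
$$g\ge g_0=\frac{y_i-w_i}{y_i(1-w_i)}.$$
The quotient $(1-gy_i)/(1-gx_i)$ is nonincreasing in $g$, because $x_i\le y_i$. So the first inequality gives
$$w_i'\le\frac{x_i}{y_i}\cdot\frac{1-gy_i}{1-gx_i}\,w_i\le\frac{x_i}{y_i}\cdot\frac{1-g_0y_i}{1-g_0x_i}\,w_i=F_i(w_i).$$

(b) In the general case, decrease $x_p$ slightly to obtain a vector $x'$ with $\Phi(x')>1$. Apply (a) to $tx'$ and $ty$, where $t<1$ is close to $1$. Let $t\to1$ along a sequence for which the $w_i$ converge. This gives $y_p+\sum w_i\le1\le x_p'+\sum F_i(w_i)$. Since $x_p'<x_p$, (8) follows. ∎

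## 3 Main results

We begin with the matrices that limit every bound based on (5).

**Theorem 1.** *For all positive $b,s$, we have $\Theta(b,s)\le1/\Lambda(b,s)$. If $y_N>1$, this remains true when the infimum defining $\Theta$ is restricted to matrices with equality throughout (5).*

*Proof.* Choose $S,T$ with $\lambda(S,T)=\Lambda$. For $q=(\zeta,\theta,\eta)$, let $H(q)$ be the symmetric matrix with unit diagonal whose off-diagonal entries are

- $\zeta$, if both indices lie in $S$ or both lie in $T$;
- $\theta$, if one index lies in $S$ and the other in $T$;
- $\eta$, otherwise.

Write $\Phi_q=\Phi_{H(q)}$. By Lemma 4, $H(q)\in\mathcal H_n$ for $q$ in the convex set $U=\{0<\eta\le\theta\le\zeta<1\}$. At a boundary point $q=(1,\theta,0)$, the number $\Phi_q(x)$ is the largest of
$$\rho\begin{pmatrix}x_S&\theta x_T\\ \theta x_S&x_T\end{pmatrix}\quad\text{and}\quad x_l\ \ (l\notin S\cup T).$$
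Put $\theta_0=\min\{1,\sigma(S)\sigma(T)\}^{1/2}$ and $q_0=(1,\theta_0,0)$. Then $\Phi_{q_0}(b)\ge\Lambda$.

(a) We claim that $U$ contains points $q$ arbitrarily close to $q_0$ with $\Phi_q(y)\le1$, and with $\Phi_q(y)=1$ if $y_N>1$. If $y_N\le1$, this follows from $\Phi_q(y)\le y_N$.

Let $y_N>1$. Note that $\sigma(S)\sigma(T)\le1$ is equivalent to $y_S+y_T\ge1$. If $y_S+y_T<1$, then $S\cup T$ would be a light proper subset of $N$. Any $l\notin S\cup T$ would then give $\lambda(S\cup T,\{l\})>b_S+b_T=\Lambda$, which is impossible. So $y_S+y_T\ge1$, and $\Phi_{q_0}(y)=1$.

Decreasing $\theta$ makes $\Phi_q(y)<1$. If $\theta_0<1$, increasing $\theta$ makes $\Phi_q(y)>1$. If $\theta_0=1$, then $y_S+y_T=1<y_N$, so $S\cup T\ne N$. In that case increasing $\eta$ makes $H(q)$ positive and $\Phi_q(y)>1$. By continuity, every ball about $q_0$ contains points of $U$ of both kinds. The segment joining them contains a point with $\Phi_q(y)=1$.

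(b) Take $q$ as in (a), and put $H=H(q)$ and $\mu=\Phi_q(y)$. Choose $d>0$ with $(\operatorname{diag}y)Hd=\mu d$. With $D=\operatorname{diag}d$, define $A\in M_n$ by
$$A^{-1}=DHD^{-1}\operatorname{diag}b.$$
Then $\alpha_{ii}=b_i$ and $\sum_k\alpha_{ki}=b_i(Hd)_i/d_i=\mu(1+s_i)b_i$. Thus (5) holds, with equality if $\mu=1$. Finally, $1/\tau(A)=\Phi_q(b)$ tends to $\Phi_{q_0}(b)\ge\Lambda$ as $q\to q_0$. ∎

**Theorem 2.** *Let $b,s$ be positive and $\Lambda=\Lambda(b,s)$. Assume that one of the following holds:*

*(i) no index $j$ satisfies $c_j<\Lambda<c_j/s_j$;*

*(ii) at most one index $i$ satisfies $c_i>\Lambda$.*

*Then*
$$\Theta(b,s)=\frac1{\Lambda(b,s)}.$$
*Condition (i) holds if all $s_i\ge1$, and condition (ii) holds if all $s_i\le1$.*

*Proof.* Put $x=b/\Lambda$, $P=\{i:x_i>y_i\}=\{i:c_i>\Lambda\}$ and $Q=N\setminus P$.

(a) We record two consequences of the definition of $\Lambda$. First,
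$$y_S\le1\ \Longrightarrow\ x_S\le1.\tag{10}$$
For $S=\{i\}$, this follows from $b_i<\lambda(\{i\},\{j\})$. For $|S|\ge2$, it follows from $\lambda(S\setminus\{j\},\{j\})=b_S$, where $j\in S$.

Second, let $S$ be light, $j\notin S$ and $y_S+y_j\ge1$. Then $\lambda(S,\{j\})$ is the larger root of $(\lambda-b_S)(\lambda-b_j)=b_Sb_j\sigma(S)s_j$. Since this root is at most $\Lambda$, we have $x_S,x_j<1$ and
$$\frac{x_S}{1-x_S}\cdot\frac{x_j}{1-x_j}\le\frac{y_S}{1-y_S}\cdot\frac{y_j}{1-y_j}.\tag{11}$$
If $x_j\le y_j$, then by (7) this is equivalent to
$$x_S+F_j(1-y_S)\le1.\tag{12}$$

If $y_P\ge1$, we could choose such $S$ and $j$ inside $P$, contradicting (11). Hence $y_P<1$. If all $s_i\le1$, then all $y_i\ge\frac12$, so $|P|\le1$ and (ii) holds. If all $s_i\ge1$, then (i) is immediate.

(b) Let $P\ne\emptyset$. We claim that
$$x_P+\sum_{i\in Q}F_i(w_i)\le1\quad\text{whenever }0\le w_i\le y_i\ (i\in Q)\text{ and }y_P+w_Q\le1.\tag{13}$$
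The left side is convex in $w$, so it suffices to check the vertices of this polytope. At a vertex, put $S=P\cup\{i\in Q:w_i=y_i\}$.

If every $w_i$ is $0$ or $y_i$, the left side is $x_S$, and (10) applies. Otherwise exactly one $w_j$ lies strictly between its bounds, and $w_j=1-y_S$. Then (12) applies.

(c) By Theorem 1 and (6), it remains to show that $H\in\mathcal H_n$ and $\Phi(y)\le1$ imply $\Phi(x)\le1$. Suppose that $\Phi(x)>1$. Then $P\ne\emptyset$. Put $\Delta=x_P-y_P>0$.

For $p\in P$, let $x^{(p)}$ agree with $x$ on $Q$ and with $y$ on $P\setminus\{p\}$, and let its $p$th entry be $y_p+\Delta$. Then $x$ is the convex combination
$$x=\sum_{p\in P}\frac{x_p-y_p}{\Delta}\,x^{(p)}.$$
By Lemma 3, $\Phi(x^{(p)})>1$ for some $p\in P$. Apply Lemma 5 to $x^{(p)}$ and $y$, and set $w_p=y_p$. We obtain $w_i\in[0,y_i]$, $i\in N$, with
$$w_P+w_Q\le1<\Delta+w_P+\sum_{i\in Q}F_i(w_i).$$
The second inequality can be written as
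$$x_P+\sum_{i\in Q}F_i(w_i)>1+(y_P-w_P).\tag{14}$$
If $y_P+w_Q\le1$, this contradicts (13). That covers case (ii), in which $w_P=y_P$.

Now let (i) hold and $y_P+w_Q>1$. Condition (i) says that each $j\in Q$ has $x_j=y_j$ or $x_j+y_j\le1$. By (7) and convexity, $F_j'\le1$ on $[0,y_j]$.

Decrease the numbers $w_j$, $j\in Q$, keeping them nonnegative, until their sum is $1-y_P$. The total decrease is $y_P+w_Q-1\le y_P-w_P$. So the left side of (14) falls by at most $y_P-w_P$ and still exceeds $1$. This again contradicts (13). ∎

**Remark 1.** The proof of $\Theta\ge 1/\Lambda$ uses only pairs with $|T|=1$. Hence, if all $s_i\ge1$, the maximum defining $\Lambda$ is attained by such a pair.

**Remark 2.** Suppose that all $s_i$ equal one number $s_0<n-1$. Then Theorem 2 applies, and $1/\Lambda$ is best possible even among strictly diagonally dominant matrices.

To see this, take a maximizing pair with $|S|=k$ and $|T|=l$. By part (a) of the proof of Theorem 1, $k,l<1+s_0\le k+l$. Put
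$$C=\begin{pmatrix}1&(1+s_0-l)/k\\(1+s_0-k)/l&1\end{pmatrix},\qquad L=\operatorname{diag}(k,l),\qquad W=\varepsilon I+ECE^T,$$
where $\varepsilon>0$ and the columns of $E$ are the indicator vectors of $S$ and $T$ in $S\cup T$. The entries of $C$ lie in $(0,1]$, and
$$\varepsilon W^{-1}=I-E\,\frac{\varepsilon C+(\det C)\operatorname{adj}L}{\det(\varepsilon I+LC)}\,E^T,\qquad W^{-1}e=E(\varepsilon I+CL)^{-1}e>0.$$
So $A^{-1}=\big((1+\varepsilon)^{-1}W\oplus I\big)\operatorname{diag}b$ defines a strictly diagonally dominant $A\in M_n$ satisfying (5). As $\varepsilon\to0$, we have $\tau(A)\to1/\Lambda$.

Next we give a bound that needs only sorting. Define
$$K(b,s)=\min_{\mu\ge0}\Big\{\mu+\sum_{i\in N}(b_i-\mu y_i)_+\Big\}.\tag{15}$$

**Theorem 3.** *Let $b,s$ be positive, and number the indices so that $c_1\ge\dots\ge c_n$.*

*(a) We have $\Omega\le1/K\le\Theta$. If $s_1s_2\ge1$, then also $\Gamma\le1/K$.*

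*(b) If $y_N\le1$, then $\Theta=1/K=1/b_N$. Otherwise, let $m$ be the least index with $y_1+\dots+y_m\ge1$. Then*
$$K=\sum_{i<m}y_ic_i+\Big(1-\sum_{i<m}y_i\Big)c_m,\qquad \Theta\le\frac1\Lambda\le\Big(1+\frac{\min\{1,\,1/(16s_m)\}}{1+s_m}\Big)\frac1K.$$
*The factor in parentheses is less than $2$, and it is at most $33/32$ if $s_m\ge1$.*

*Proof.* (a) We have $b\le\mu y+\sum_i(b_i-\mu y_i)_+e_i$. So (6) and Lemma 3 give $1/\tau(A)\le K$ for every $A$ satisfying (5). Taking $\mu=c_1$ gives $K\le1/\Omega$.

Taking $\mu=c_2$ gives $K\le\lambda_0=y_1c_1+(1-y_1)c_2$. Moreover,
$$(\lambda_0-b_1)(\lambda_0-b_2)-b_1b_2s_1s_2=(1-y_1)c_2(c_1-c_2)(y_1+y_2-1).$$
This is nonpositive if $s_1s_2\ge1$, and then $\lambda_0\le1/\Gamma$.

(b) The function minimized in (15) is convex, with right derivative $1-\sum_{c_i>\mu}y_i$. If $y_N\le1$, its minimum is $b_N=\lambda(N\setminus\{n\},\{n\})$, and the assertion follows from (a) and Theorem 1. Otherwise the minimum is at $\mu=c_m$, which gives the formula for $K$.

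In that case put $S=\{1,\dots,m-1\}$, $w=1-y_S$, $\lambda=\lambda(S,\{m\})$, $x=b/\lambda$ and $r=x_m/y_m$. For this $x$ and $j=m$, equality holds in (11). Since $x_S/y_S\ge r$, this forces $r\le1$. Equality in (12) now gives
$$\frac K\lambda-1=x_S+rw-1=rw-F_m(w)=\frac{r(1-r)\,w(y_m-w)}{1-y_m+(1-r)(y_m-w)}.$$
The last expression is at most $rw\le y_m$. It is also at most $y_m^2/(16(1-y_m))=y_m/(16s_m)$. Since $\lambda\le\Lambda$, Theorem 1 completes the proof. ∎

We now apply these results to the data of [6].

**Theorem 4.** *Let $A\in M_n$ be irreducible and strictly diagonally dominant. Put $\Psi_t=1/K(\alpha,s^{(t)})$ and $\Theta_t=\Theta(\alpha,s^{(t)})$.*

*(a) Both sequences are nondecreasing and convergent, and $\Psi_t\le\Theta_t\le\tau(A)$. The same is true with $\phi^{(t)}$ in place of $\alpha$.*

*(b) For every $t$,*
$$\Gamma_t\le\Theta_t\le\frac n2\,\Gamma_t.$$
*If the maximum in (1) is attained by a pair with $s_i^{(t)}s_j^{(t)}\le1$, then $\Theta_t=\Gamma_t$.*

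*(c) For every $n\ge2$ and every $t$, the suprema of $\Psi_t/\Gamma_t$ and $\Theta_t/\Gamma_t$ over all such $A$ both equal $n/2$.*

*Proof.* (a) By (3) and irreducibility, $0<s_i^{(t)}<n-1$, and $A$ satisfies (5) for either choice of $b$. As $t$ increases, the class defined by (5) shrinks and the expression in (15) does not increase. Now use Theorem 3(a).

(b) Write $b=\alpha$ and $s=s^{(t)}$, and let $i,j$ attain the maximum in (1). If $s_is_j\le1$, then Theorem 1 gives $1/\Gamma_t=\lambda(\{i\},\{j\})\le1/\Theta_t$. Hence $\Theta_t=\Gamma_t$.

If $s_is_j>1$, then $b_i+b_j=\lambda(\{i\},\{j\})\le1/\Theta_t$. Also $(b_i-b_j)^2+4b_ib_js_is_j\le s_is_j(b_i+b_j)^2$. Therefore
$$\frac1{\Gamma_t}\le\frac{1+\sqrt{s_is_j}}2\,(b_i+b_j)\le\frac n{2\Theta_t}.$$

(c) For $\nu>0$ and $0<\varepsilon\le1$, let
$$A=D^{-1}\big((n+\nu)I-ee^T\big),\qquad D=\operatorname{diag}(1,1,\varepsilon,\dots,\varepsilon).\tag{16}$$
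Then $A^{-1}=(n+\nu)^{-1}(I+\nu^{-1}ee^T)D$. Both bounds on $p_{ki}^{(t)}$ in (3) equal $1/(1+\nu)$. Hence $c_1=c_2=1/\nu$ are the largest $c_i$, and $\Gamma_t=\nu$ for all $t$.

Taking $\mu=0$ in (15) gives
$$\frac{\Psi_t}{\Gamma_t}\ge\frac{n+\nu}{(1+\nu)(2+(n-2)\varepsilon)}.$$
The right side tends to $n/2$ as $\nu,\varepsilon\to0$. Together with (a) and (b), this proves (c). ∎

The last theorem shows that the maximum over sets in Theorem 2 cannot be replaced by a polynomial-time exact procedure, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** *Given positive rational vectors $b,s$, written in binary and with all $s_i\ge1$, it is NP-complete to decide whether $\Theta(b,s)\le2/3$.*

*Proof.* By Theorem 2, the question is whether $\lambda(S,T)\ge3/2$ for some pair $S,T$. A given pair can be checked in rational arithmetic, so the problem is in NP.

We reduce from the NP-complete problem PARTITION [13]. It asks whether some of the given positive integers $k_1,\dots,k_{n-1}$ add up to half of their total $k$. We may assume that all $k_i\le k/2$. Put
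$$b_i=y_i=k_i/k\quad(i<n),\qquad b_n=1,\qquad y_n=\tfrac12.$$
Then $s_i=1/y_i-1\ge1$ for all $i$. Let $S,T$ be disjoint light sets, named so that $n\notin T$.

If $y_S+y_T\le1$, then $\lambda(S,T)=b_S+b_T\le3/2$. Equality holds exactly when $n\in S$ and $y_S+y_T=1$.

Let $y_S+y_T>1$. If $n\notin S$, then $\lambda(S,T)=1$. If $n\in S$, then $b_S=y_S+\frac12$ and $b_T=y_T$ are both less than $3/2$, and
$$\big(\tfrac32-b_S\big)\big(\tfrac32-b_T\big)-b_Sb_T\sigma(S)\sigma(T)=\frac{(1-y_S)(y_S+y_T-1)}{2y_S}>0.$$
So $\lambda(S,T)<3/2$.

Thus $\Lambda\ge3/2$ implies that some $R\subseteq N\setminus\{n\}$ has $y_R=\frac12$. Conversely, such a set $R$ gives $\lambda(\{n\},R)=3/2$. ∎

## 4 Numerical examples

Both examples have $n=10$ and all $s_i>1$, so Theorem 2 and Remark 1 apply.

**Example 1.** Take (16) with $\nu=1$ and $\varepsilon=0.1$. This is the matrix of [6, Example 3] with its last eight rows multiplied by $10$. For every $t$ we have $s_i^{(t)}=9/2$, and $\alpha=\frac2{11}(1,1,0.1,\dots,0.1)$. Then
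$$K=\frac{47}{110},\qquad\Lambda=\lambda(\{1,\dots,5\},\{6\})=\frac{2.4+\sqrt{5.254}}{11},\qquad\tau(A)=\frac{22}{3.9+\sqrt{10.81}}.$$

**Example 2.** Let $A$ have diagonal $(9.5,\,9.5,\,11,\dots,11)$ and all other entries $-1$. We use the exact diagonal and column sums of $A^{-1}$:
$$b_1=b_2=\tfrac{10}{63},\quad c_1=c_2=\tfrac23,\qquad b_i=\tfrac{19}{144},\quad c_i=\tfrac7{12}\quad(i\ge3).$$
Here $\Gamma$ is an upper bound for every $\Gamma_t$, and it coincides with the bound (2). We find
$$K=\frac{157}{252},\qquad \Lambda=\lambda(\{1,2,3,4\},\{5\}),\qquad \tau(A)=\frac{25-\sqrt{337}}4.$$

**Table 1.** Lower bounds for $\tau(A)$.

| | $\Gamma=\Omega$ | $1/K$ (Theorem 3) | $\Theta=1/\Lambda$ (Theorem 2) | $\tau(A)$ |
|---|---|---|---|---|
| Example 1 | 1.0000 | 2.3404 | 2.3443 | 3.0607 |
| Example 2 | 1.5000 | 1.6051 | 1.6064 | 1.6606 |

**Remark 3.** In both examples, $1/K$ achieves almost all of the improvement that the data permit. By Theorem 1, the remaining gap between $\Theta$ and $\tau(A)$ cannot be reduced without information beyond (5).

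## 5 Further work

We have not determined $\Theta$ exactly when both conditions of Theorem 2 fail. This requires some $s_j<1$ and some $s_i>1$. For such data, Theorems 1 and 3 give $1/K\le\Theta\le1/\Lambda<2/K$. We conjecture that $\Theta=1/\Lambda$ for these data too.

It also remains open to find the infimum of $\tau(A)$ over the strictly diagonally dominant matrices satisfying (5). Remark 2 settles this when the $s_i$ have a common value below $n-1$.
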